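# Hyper-Exponential Distributed Resource Allocation Under Uncoordinated Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper treats resource allocation with smooth strongly convex costs and coupled linear equality constraints over a connected undirected network without communication delays. Lin, Wang, Li and Yu proved hyper-exponential stability for this problem when all agents apply the same gain $t$ and two parameters are sufficiently small. Here an initialization-free first-order algorithm is designed in which each local variable and each link has its own gain, an arbitrary nonnegative locally integrable function of time. Without any tuning, the error decays exponentially in the integral of the smallest gain. The decay is therefore hyper-exponential whenever all gains grow at least linearly, however large their ratios become. If one parameter is below an explicit threshold, or the costs are quadratic, the error decays geometrically in the number of successive periods in which every gain accumulates a unit integral. The constants do not depend on the gains, which may vanish for arbitrarily long times. The results are applied to power dispatch with ramp limits.

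**Index Terms**—Asynchronous dynamics, distributed resource allocation, exact potential, hyper-exponential stability, uncoordinated gains.

## I. Introduction

### A. Motivation and Related Works

Resource allocation asks a group of agents to meet a joint demand at the least total cost. It underlies power dispatch and the sharing of communication and computing capacity. In these applications the costs are private, and the agents differ in their clocks, actuators and availability.

Lin, Wang, Li and Yu [1, Theorem 2] proved that a two-time-scale saddle point algorithm solves this problem with error $O(e^{-dt^2})$. They assume a twice differentiable, smooth and strongly convex cost, a constraint matrix of full row rank, and sufficiently small parameters $a_1$ and $\epsilon$. Moreover, every agent multiplies its dynamics by the same gain $t$.

A common gain is a change of time, here $\tau=t^2/2$. The acceleration thus rests on the agents speeding up together. Existing methods fall into four categories according to the coordination that they need.

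The first category uses a common time base. It contains the exponentially convergent dynamics of [2], the algorithm of [1] and predefined-time designs such as [3]. The optimal linear rate for coupled constraints [4] and the superlinear rates for consensus optimization [5] are obtained in synchronous rounds. In [6], exponentially stable primal-dual dynamics are made fixed-time stable by one gain computed from the norm of the entire vector field.

The second category allows gains or step sizes that differ between agents but are constant [7], [8]. The third allows asynchronous updates, provided that the asynchrony is bounded [9] or follows a random model [10].

The fourth category places no bound on relative speeds. The methods of [11], [12] even tolerate delays, but they solve a regularized or penalized problem. Exchange dynamics of the type in [13] decrease the cost for any link gains. However, they need a feasible start, move neighboring allocations in step, and do not cover general constraint matrices. A synchronizer [14] can restore a common time base, but only by making fast agents wait.

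We know of no distributed dynamics that solve the problem of [1] exactly, with a guaranteed rate, under arbitrary time-varying local gains. This paper provides such dynamics.

### B. Contributions

The following results hold for feasible problems with smooth strongly convex costs, over connected undirected graphs without delays.

1) Hyper-exponential stability is proved for all gains that grow at least linearly (Theorem 1). The case of the common gain $t$ gives the conclusion of [1, Theorem 2] for the new algorithm. No small parameter, leader, knowledge of the network size, full row rank or second derivative is needed.

2) Under one explicit parameter bound, or for quadratic costs, a rate is proved for arbitrary gains, including gains that vanish (Theorem 2). Convergence from every state holds if and only if each gain has infinite integral. A fixed-step version converges under any order of updates that visits every variable infinitely often (Corollary 1).

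3) A new algorithm is needed for these results. The algorithm of [1] can be destabilized by a constant mismatch of clock rates, and the dynamics of [2] can stall when agents take turns (Proposition 1).

The design replaces the saddle function by a smooth potential built from local terms. Minimizing a Fenchel–Young gap goes back to Brezis and Ekeland [15], and our change of variables is that of mirror descent [16]. Smooth exact penalties [17], [18] and descent on squared residuals [19] are related, but their gradients involve second derivatives. The induction in Lemma 1 follows an idea from the study of products of projections [20], [21], where finite trajectory length is also known. Linear convergence of coordinate descent under almost cyclic orders is due to Luo and Tseng [22].

## II. Preliminaries

### A. Notations and Definitions

The norm $\|\cdot\|$ is Euclidean. A state $\xi$ is divided into finitely many blocks $\xi_a$, $a\in\mathcal A$. A *gain profile* is a family of locally integrable functions $\gamma_a:[0,\infty)\to[0,\infty)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the gains or the initial state.

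**Definition 1** (after [1]): Let $\rho(t)$ be the distance of the state from a set of equilibria. The set is *hyper-exponentially stable* if there are $d,d'>0$ such that every solution satisfies $\rho(t)\le d'\rho(0)e^{-dt^2}$ for all $t\ge0$.

**Definition 2**: Put $T_0=0$, and let $T_k$ be the first time at which
$$\int_{T_{k-1}}^{T_k}\gamma_a\,dt\ge1\qquad\text{for all }a\in\mathcal A .$$
If this time exists, $[T_{k-1},T_k]$ is the $k$th *sweep*. The number of sweeps completed by time $t$ is $K(t)$. The *imbalance* of sweep $k$ is $\Lambda_k=\max_a\int_{T_{k-1}}^{T_k}\gamma_a\,dt\ge1$.

**Remark 1**: We always have $K(t)\ge\lfloor\int_0^t\min_a\gamma_a\rfloor$. Also, $K(t)\to\infty$ exactly when every gain has infinite integral. Suppose that the blocks take turns, each using the gain $t$ until it has accumulated one unit. Then $K(t)=\lfloor t^2/(2|\mathcal A|)\rfloor$, although only one block moves at a time.

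Let $V$ have an $L$-Lipschitz gradient $g$, with blocks $g_a$. A locally absolutely continuous path is a *descent path*, with constants $\alpha,\beta>0$, if for every $a$ and almost every $t$,
$$g_a^T\dot\xi_a\le-\alpha\gamma_a\|g_a\|^2,\qquad \|\dot\xi_a\|\le\beta\gamma_a\|g_a\|. \tag{1}$$
For a compact interval $I$ and $S\subset\mathcal A$, define
$$\Delta_S(I)=\sum_{a\in S}\int_I\gamma_a\|g_a\|^2dt,\qquad \operatorname{len}_S(I)=\sum_{a\in S}\int_I\|\dot\xi_a\|\,dt .$$
The Cauchy–Schwarz inequality gives
$$\operatorname{len}_a(I)\le\beta\Big(\Delta_a(I)\int_I\gamma_a\,dt\Big)^{1/2}. \tag{2}$$
If $\int_I\gamma_a\,dt\ge1$, then $\|g_a\|^2\le\Delta_a(I)$ somewhere in $I$. In that case,
$$\max_I\|g_a\|\le\sqrt{\Delta_a(I)}+L\operatorname{len}_{\mathcal A}(I). \tag{3}$$

**Lemma 1** (Descent under arbitrary gains): Let $V$ have an $L$-Lipschitz gradient and minimum value $0$. Suppose that $V$ is constant along a subspace $Z$ and that, for some $\eta>0$ and all $\xi,d$,
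$$V(\xi+d)\ge V(\xi)+g(\xi)^Td+\eta\operatorname{dist}(d,Z)^2. \tag{4}$$
Then every descent path satisfies
$$V(\xi(T_k))\le\theta V(\xi(T_{k-1})),\qquad \int_t^\infty\|\dot\xi\|\le C\sqrt{V(\xi(t))},$$
where $\theta\in(0,1)$ and $C$ depend only on $L,\eta,Z,\alpha,\beta$ and the division into blocks.

*Proof:* The proof has three steps.

1) *The gap of a group of blocks.* Fix $S\subset\mathcal A$. Let $U$ be the subspace of vectors supported on $S$, and put
$$W(\xi)=V(\xi)-\min_{\xi+U}V .$$
On the orthogonal complement of $Z\cap U$ in $U$, the function $\operatorname{dist}(\cdot,Z)$ is a norm. By (4), $V$ is strongly convex in these directions, and it is constant along $Z\cap U$. Hence the minimum is attained at some $\hat\xi$, and
$$W(\xi)\le C\|g_S(\xi)\|^2. \tag{5}$$
Since $g_S(\hat\xi)=0$, convexity and smoothness give
$$0\le\min_{\xi+d+U}V-V(\hat\xi)-g(\hat\xi)^Td\le\tfrac L2\|d\|^2 .$$
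The partial minimum is thus convex and differentiable, hence continuously differentiable, and $\nabla W(\xi)=g(\xi)-g(\hat\xi)$.

The blocks of $\nabla W$ in $S$ equal $g_S(\xi)$. By the standard inequality for smooth convex functions,
$$\|\nabla W(\xi)\|^2\le2L\big[V(\xi)-V(\hat\xi)-g(\hat\xi)^T(\xi-\hat\xi)\big]=2LW(\xi).$$
Integrating along the path over $I=[t',t'']$ and using (1), we obtain
$$W(t'')+\alpha\Delta_S(I)\le W(t')+\operatorname{len}_{S^c}(I)\max_I\sqrt{2LW}. \tag{6}$$

2) *Induction on the group.* We claim that, for every $S$ and every compact interval $I$,
$$\operatorname{len}_{\mathcal A}(I)\le C\big(\sqrt{\Delta_S(I)}+\operatorname{len}_{S^c}(I)\big). \tag{7}$$
This is trivial for $S=\emptyset$. Let $S\neq\emptyset$, and assume (7) for its proper subsets.

Cut $I$ from left to right into pieces $I_1,\dots,I_J$ and a remainder $I_{J+1}$. Each of the first $J\ge0$ pieces ends as soon as all blocks in $S$ have accumulated unit gain on it. The number $J$ is finite by local integrability. Write $\Delta_j=\Delta_S(I_j)$ and $\omega_j=\operatorname{len}_{S^c}(I_j)$.

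On each of the $J+1$ pieces, some $a\in S$ has accumulated gain at most $1$. Apply (2) to this block and (7) to $S\setminus\{a\}$. This yields
$$\operatorname{len}_{\mathcal A}(I_j)\le C(\sqrt{\Delta_j}+\omega_j), \tag{8}$$
which settles the case $J=0$.

For $1\le j\le J$, inequality (3) applies to every block in $S$. Together with (5) and (8), it gives
$$\max_{I_j}W\le C(\Delta_j+\omega_j^2). \tag{9}$$
Let $W_{j-1}$ and $W_j$ be the values of $W$ at the two ends of $I_j$. Substituting (9) into (6) and using Young's inequality, we get
$$W_j+\tfrac\alpha2\Delta_j\le W_{j-1}+C\omega_j^2. \tag{10}$$
By (9), $\Delta_j\ge cW_{j-1}-\omega_j^2$. Hence there is $\theta\in(0,1)$ with
$$W_j\le\theta W_{j-1}+C\omega_j^2. \tag{11}$$
Taking square roots and summing the geometric series gives
$$\sum_{j\le J}\sqrt{W_{j-1}}\le C\Big(\sqrt{W_0}+\sum_{j\le J}\omega_j\Big).$$
Now (10) gives $\sqrt{\Delta_j}\le C(\sqrt{W_{j-1}}+\omega_j)$, and (9) gives $\sqrt{W_0}\le C(\sqrt{\Delta_1}+\omega_1)$. Therefore
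$$\sum_{j\le J+1}\sqrt{\Delta_j}\le C\Big(\sqrt{\Delta_1}+\sqrt{\Delta_{J+1}}+\sum_{j\le J}\omega_j\Big).$$
Both $\Delta_1$ and $\Delta_{J+1}$ are at most $\Delta_S(I)$. Summing (8) proves (7).

3) *The full group.* For $S=\mathcal A$ we have $W=V$ and $\omega_j=0$, so (11) is the first assertion. The second follows from (7), because (1) gives $\alpha\Delta_{\mathcal A}([t,t''])\le V(\xi(t))$ for every $t''\ge t$. ■

Lemma 1 suggests looking for a convex potential whose minimizers solve the allocation problem exactly and whose block gradients are locally available.

### B. Problem Formulation

Consider $N\ge2$ agents and the problem
$$\min\ f(x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^NB_ix_i=b, \tag{12}$$
where $x_i\in\mathbb R^{n_i}$ and $B_i\in\mathbb R^{m\times n_i}$. Agent $i$ knows $f_i$, $B_i$ and a share $b_i$ of the demand, with $\sum_ib_i=b$.

Put $B=[B_1,\dots,B_N]$ and $\tilde B=\operatorname{diag}\{B_1,\dots,B_N\}$. Let $P$ be the orthogonal projector onto $\ker B$, and let $Q=I-P$.

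### C. Assumptions

**Assumption 1**: Problem (12) is feasible and $B\ne0$.

**Assumption 2**: The communication graph $G$ is undirected and connected.

**Assumption 3**: The cost $f$ is differentiable and $\mu$-strongly convex, and $\nabla f$ is $l$-Lipschitz.

These are implied by Assumptions 1–3 of [1]. Individual matrices $B_i$ may be zero. We write $x^*$ for the solution of (12), $\sigma$ for the least positive singular value of $B$, and $\nu$ for the least positive eigenvalue of the Laplacian of $G$.

## III. Algorithm and Main Results

Agent $i$ keeps its allocation $x_i$, a second copy $w_i\in\mathbb R^{n_i}$ and a multiplier $\lambda_i\in\mathbb R^m$. Orient each link $e=(i,j)$ arbitrarily, and give it a flow $y_e\in\mathbb R^m$ and a multiplier $z_e\in\mathbb R^m$. Define the local residuals
$$r_i=B_ix_i-b_i+\sum_{e=(i,\cdot)}y_e-\sum_{e=(\cdot,i)}y_e,\qquad s_i=\nabla f_i(w_i)+B_i^T\lambda_i .$$
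For a parameter $\delta>0$, the algorithm is
$$
\begin{aligned}
\dot x_i&=-\gamma_{x_i}(t)\big[\delta(\nabla f_i(x_i)-\nabla f_i(w_i))+B_i^Tr_i\big],\\
\dot w_i&=-\gamma_{w_i}(t)\big[\delta(w_i-x_i)+s_i\big],\\
\dot\lambda_i&=-\gamma_{\lambda_i}(t)\Big[B_is_i+\sum_{e\ni i}(\lambda_i-z_e)\Big],\\
\dot y_e&=-\gamma_e(t)\,[\,r_i-r_j\,],\\
\dot z_e&=-\gamma_e(t)\,[\,2z_e-\lambda_i-\lambda_j\,].
\end{aligned}\tag{13}
$$
Its blocks are the $x_i$, the $w_i$, the $\lambda_i$ and the pairs $(y_e,z_e)$. The copy $x$ is driven toward feasibility, the copy $w$ is driven toward stationarity, and the terms with $\delta$ pull the two together.

The brackets in (13) are globally Lipschitz in the state. For every gain profile, solutions therefore exist and are unique, both forward and backward in time. The initial state is arbitrary.

Let $\Omega$ be the set of states with $x=w=x^*$, $r=0$, and all $\lambda_i$ and $z_e$ equal to one vector $\lambda^*$ satisfying $\nabla f(x^*)+B^T\lambda^*=0$. This affine set is nonempty. Indeed, a multiplier exists, and on a connected graph any imbalances with zero sum can be cancelled by link flows.

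From now on, $\rho(t)$ is the distance of the state from $\Omega$. In particular, $\|x(t)-x^*\|\le\rho(t)$. The main results, Theorems 1 and 2 below, bound $\rho(t)$ uniformly over all gain profiles.

**Remark 2**: One endpoint of $e$ integrates $(y_e,z_e)$ and reports it to the other, which returns its own $r_j$ and $\lambda_j$. While $\gamma_e=0$, the link state is constant, so both endpoints can continue without using the link. Temporary outages are therefore covered. No agent needs to know another agent's gain.

## IV. Stability Analysis

We first show that (13) generates descent paths of a potential. We then show that the potential is convex for small $\delta$. The stability theorems follow from these two facts. In this section, constants depend only on $\mu,l,B,G$ and $\delta$, unless stated otherwise.

### A. Analysis of the Potential

Put $p=\nabla f(w)$ and $\xi=(x,p,\lambda,y,z)$. This change of variables is bi-Lipschitz, with inverse $w=\nabla f^*(p)$. Here the conjugate $f^*$ is $(1/l)$-strongly convex and has a $(1/\mu)$-Lipschitz gradient.

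Let $q$ collect the differences $\lambda_i-z_e$ over all pairs with $i\in e$. Define
$$V(\xi)=\delta\big[f(x)+f^*(p)-p^Tx\big]+\tfrac12\big(\|r\|^2+\|s\|^2+\|q\|^2\big). \tag{14}$$
The residuals $r$, $s=p+\tilde B^T\lambda$ and $q$ are affine in $\xi$, so $g=\nabla V$ is Lipschitz. The first bracket equals $f(x)-f(w)-\nabla f(w)^T(x-w)$. It lies between $\frac\mu2\|x-w\|^2$ and $\frac l2\|x-w\|^2$. Hence $V\ge0$, and $V$ vanishes exactly on $\Omega$.

For an increment $d$ of $\xi$, let $(r_d,s_d,q_d)$ be the resulting increment of $(r,s,q)$, and let $R(d)$ be its norm. Define
$$Z=\{d:\ d_x=0,\ d_p=0,\ R(d)=0\}.$$
Then $V$ is constant along $Z$. In the new coordinates, $\Omega=\xi^*+Z$ for any $\xi^*\in\Omega$. Since $w$ is constant on $\Omega$, the distances $\rho$ and $\operatorname{dist}(\xi-\xi^*,Z)$ agree up to constant factors.

**Lemma 2**: Every solution of (13) is a descent path of $V$, with $\alpha=\min\{1,\mu\}$ and $\beta=\max\{1,l\}$.

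*Proof:* Differentiating (14) shows that the five brackets in (13) are $g_{x_i}$, $g_{p_i}$, $g_{\lambda_i}$, $g_{y_e}$ and $g_{z_e}$. Only the blocks $p_i$ need an argument.

The function $p_i=\nabla f_i(w_i)$ is locally absolutely continuous. Passing to the limit in difference quotients, Assumption 3 gives
$$\dot p_i^T\dot w_i\ge\mu\|\dot w_i\|^2,\qquad\|\dot p_i\|\le l\|\dot w_i\|$$
almost everywhere. Substituting $\dot w_i=-\gamma_{w_i}g_{p_i}$ proves (1). ■

**Lemma 3**: Put $\chi=\max\{N/\sigma^2,\ 1+2\|\tilde B\|^2/\nu\}$. Every increment $d$ satisfies
$$\|Qd_x\|^2+\|Pd_p\|^2\le\chi R(d)^2. \tag{15}$$
Moreover, if $u=x'-x''$ and $v=\nabla f(x')-\nabla f(x'')$, then
$$\mu\|u\|\le\|Pv\|+l\|Qu\|. \tag{16}$$

*Proof:* The flows cancel when the blocks of $r_d$ are summed. Hence $\sigma\|Qd_x\|\le\|Bd_x\|\le\sqrt N\|r_d\|$.

Let $\bar\lambda$ be the mean of the $d_{\lambda_i}$. Then
$$\nu\|d_\lambda-1_N\otimes\bar\lambda\|^2\le\sum_{e=(i,j)}\|d_{\lambda_i}-d_{\lambda_j}\|^2\le2\|q_d\|^2 .$$
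Since $P\tilde B^T(1_N\otimes\bar\lambda)=PB^T\bar\lambda=0$, we obtain
$$\|Pd_p\|\le\|s_d\|+\|\tilde B\|\sqrt{2/\nu}\,\|q_d\|.$$
The Cauchy–Schwarz inequality now gives (15).

For (16), note that
$$\mu\|u\|^2\le u^Tv=u^TPv+v^TQu\le\|u\|\big(\|Pv\|+l\|Qu\|\big).\qquad■$$

**Lemma 4**: For every $\delta>0$ and every state,
$$c\rho^2\le V\le C\rho^2,\qquad V\le C\|g\|^2. \tag{17}$$

*Proof:* The bound $V\le C\rho^2$ holds because $g$ is Lipschitz and both $V$ and $g$ vanish on $\Omega$.

For the lower bound, put $d=\xi-\xi^*$. By (14), $R(d)+\|x-w\|\le C\sqrt V$. Apply (16) with $u=w-x^*=d_x-(x-w)$ and $v=d_p$. By (15), this gives $\|w-x^*\|\le C\sqrt V$. Hence
$$\|d_x\|+\|d_p\|+R(d)\le C\sqrt V .$$
The left side is a seminorm with kernel $Z$, so it is at least $c\rho$.

For the last inequality, put $u=x-w$ and $v=\nabla f(x)-\nabla f(w)$. Let $\bar r=(Bx-b)/N$ be the mean of the $r_i$. Since $g_{y_e}=r_i-r_j$ and $G$ is connected, $\|r-1_N\otimes\bar r\|\le C\|g\|$. The formula $g_x=\delta v+\tilde B^Tr$ then gives
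$$\|\delta v+B^T\bar r\|\le C\|g\|, \tag{18}$$
and so $\|Pv\|\le C\|g\|$.

Next, $\sum_ig_{\lambda_i}+\sum_eg_{z_e}=Bs$, so $\|Qs\|\le C\|g\|$. Since $g_p=s-\delta u$, also $\|Qu\|\le C\|g\|$. By (16), the norms of $u$ and $v$, and then of $s$, are at most $C\|g\|$.

Feasibility gives $\bar r\in\operatorname{range}B$, so $\sigma\|\bar r\|\le\|B^T\bar r\|$. Thus (18) yields $\|r\|\le C\|g\|$.

Finally, $q=M(\lambda,z)$ for a fixed matrix $M$, and $M^Tq=(g_\lambda-\tilde Bs,\ g_z)$. Since $M^T$ is injective on the range of $M$, we get $\|q\|\le C\|g\|$. Every term of (14) is now bounded by $C\|g\|^2$. ■

### B. Convexity of the Potential

The only nonconvex term in (14) is $-\delta p^Tx$. If an increment leaves the residuals unchanged, then $d_x\in\ker B$ and $d_p\in\operatorname{range}B^T$, so $d_p^Td_x=0$. The next lemma makes this cancellation quantitative. Define
$$\delta^*=\frac1{4\chi\max\{l,1/\mu\}}. \tag{19}$$

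**Lemma 5**: If $0<\delta\le\delta^*$, or if $f$ is quadratic and $\delta>0$, then $V$ satisfies (4).

*Proof:* Strong convexity of $f$ and $f^*$ gives
$$V(\xi+d)-V(\xi)-g^Td\ge\delta\Big[\frac\mu2\|d_x\|^2+\frac1{2l}\|d_p\|^2-d_p^Td_x\Big]+\frac12R(d)^2 .$$
Moreover,
$$d_p^Td_x=(Pd_p)^Td_x+d_p^TQd_x\le\frac\mu4\|d_x\|^2+\frac1\mu\|Pd_p\|^2+\frac1{4l}\|d_p\|^2+l\|Qd_x\|^2 .$$
For $\delta\le\delta^*$, inequality (15) therefore yields
$$V(\xi+d)-V(\xi)-g^Td\ge\frac14\Big(\delta\mu\|d_x\|^2+\frac\delta l\|d_p\|^2+R(d)^2\Big).$$
The right side is a nonnegative quadratic form with kernel $Z$, which proves (4).

If $f$ is quadratic, so is $V$. The left side then equals $V(\xi^*+d)$, and (4) follows from (17). ■

### C. Stability of the Whole System

**Theorem 1** (Hyper-exponential stability without coordination or tuning): Let Assumptions 1–3 hold, and let $\delta>0$ be arbitrary. There are $d_1,d_2,d_3>0$, depending only on $\mu,l,B,G,\delta$, such that for every gain profile, every solution of (13) satisfies
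$$\rho(t)\le d_1\rho(0)\exp\Big(-d_2\int_0^t\min_a\gamma_a(\tau)\,d\tau\Big), \tag{20}$$
$$\rho(t)\le d_1\rho(0)\exp\Big(-d_3\sum_{k\le K(t)}\frac1{\Lambda_k}\Big). \tag{21}$$
In particular, $\Omega$ is hyper-exponentially stable whenever $\gamma_a(t)\ge\kappa t-\kappa_0$ for all $a$ and $t$, with constants $\kappa>0$ and $\kappa_0\ge0$.

*Proof:* By Lemmas 2 and 4,
$$\dot V\le-\alpha\sum_a\gamma_a\|g_a\|^2\le-c\,\big(\min_a\gamma_a\big)V. \tag{22}$$
Integration and (17) give (20).

On sweep $k$, write $\Delta$ for $\Delta_{\mathcal A}$. By (2), the path has length at most $C\sqrt{\Lambda_k\Delta}$ on this sweep. By (3) and (17), $V(T_{k-1})\le C\Lambda_k\Delta$. Hence
$$V(T_k)\le V(T_{k-1})-\alpha\Delta\le e^{-c/\Lambda_k}V(T_{k-1}).$$
Since $V$ is nonincreasing, (21) follows.

The final assertion follows from (20) and $\kappa t^2/2-\kappa_0t\ge\kappa t^2/4-\kappa_0^2/\kappa$. ■

The next theorem removes the imbalance $\Lambda_k$ from the rate.

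**Theorem 2** (Stability under arbitrary gains): Let Assumptions 1–3 hold. Suppose that $0<\delta\le\delta^*$, or that $f$ is quadratic and $\delta>0$. There are $d_1,d_4,d_5>0$, depending only on $\mu,l,B,G,\delta$, such that the following hold for every gain profile.

1) Every solution of (13) satisfies
$$\rho(t)\le d_1\rho(0)e^{-d_4K(t)}. \tag{23}$$
Thus $\Omega$ is hyper-exponentially stable whenever $K(t)\ge\kappa t^2-\kappa_0$ for all $t$, with $\kappa>0$.

2) The trajectory after time $t$ has length at most $d_5\rho(t)$. In particular, the whole state converges.

3) The limit lies in $\Omega$ for every initial state if and only if $\int_0^\infty\gamma_a\,dt=\infty$ for every block $a$.

*Proof:* By Lemmas 2 and 5, Lemma 1 applies. It gives $V(t)\le\theta^{K(t)}V(0)$, and (17) turns this into (23). Part 2) follows from the length bound in Lemma 1, from (17), and from $\|\dot w\|\le\|\dot p\|/\mu$.

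If all the integrals diverge, then $K(t)\to\infty$, and the limit lies in $\Omega$.

Conversely, suppose that $\int_0^\infty\gamma_a\,dt<\infty$ for some $a$. Choose a state $\xi^0$ whose block $a$ is at positive distance from the values taken by that block on $\Omega$. For $x_i$ and $p_i$ this is possible because they are constant on $\Omega$. For $\lambda_i$ and $z_e$ it is possible because their components in $\operatorname{range}B\ne\{0\}$ are constant on $\Omega$.

Take the solution with $\xi(T)=\xi^0$. By (1) and (2), block $a$ moves after time $T$ by at most
$$\beta\Big(\frac{V(\xi^0)}\alpha\int_T^\infty\gamma_a\,dt\Big)^{1/2}.$$
For large $T$, this solution therefore stays away from $\Omega$. Solving backward to time $0$ gives the required initial state. ■

**Remark 3**: No change of time reduces these theorems to the case of constant gains, since the ratios $\gamma_a/\gamma_{a'}$ may vary and be unbounded. For the common gain $t$, (20) is the estimate of [1, Theorem 2]. The velocity is then $O(t\rho(t))$, so the state converges hyper-exponentially to a single equilibrium for every $\delta>0$.

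**Remark 4**: The gains may also be local feedback laws. For example, take $\gamma_a=\|g_a\|^{-1/2}+\|g_a\|^{1/2}$, with $\gamma_a=0$ when $g_a=0$. The vector field is continuous, and the first inequality in (22) still holds. Considering the largest $\|g_a\|$ and using (17) gives $\dot V\le-c(V^{3/4}+V^{5/4})$. Hence $V$ reaches zero within a time independent of the initial state. In (13), the scaling of [6] can thus be applied block by block, without a network-wide norm.

For a discrete version, let $L_a$ be a Lipschitz constant of $g_a$ with respect to $\xi_a$. One can take $\delta l+\|B_i\|^2$ for $x_i$, $1+\delta/\mu$ for $p_i$, $\|B_i\|^2+\deg i$ for $\lambda_i$, and $2$ for a link.

**Corollary 1** (Arbitrary order of updates): Under the hypotheses of Theorem 2, fix step sizes $0<h_a\le\alpha/(2\beta^2L_a)$. At each iteration, let an arbitrary block $a$ subtract $h_a$ times its bracket in (13), evaluated at the current state. After $K$ successive periods in each of which every block is updated at least once,
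$$\rho\le C\rho(0)e^{-cK}.$$
The constants may depend on the step sizes, but not on the order of the updates or the lengths of the periods.

*Proof:* Interpolate each update linearly, in the variables of (13), over one time unit. Give the active block gain $1$ and the others gain $0$. Let $g^0$ be the value of $g_a$ at the start of the update. As in Lemma 2,
$$(g^0)^T\dot\xi_a\le-\alpha h_a\|g^0\|^2,\qquad\|\dot\xi_a\|\le\beta h_a\|g^0\|.$$
Hence $\|g_a-g^0\|\le\alpha\|g^0\|/(2\beta)\le\|g^0\|/2$ during the update. It follows that
$$g_a^T\dot\xi_a\le-\tfrac29\alpha h_a\|g_a\|^2,\qquad\|\dot\xi_a\|\le2\beta h_a\|g_a\|.$$
The interpolation is thus a descent path, and Lemmas 1, 4 and 5 apply. ■

### D. Comparison With Saddle Point Dynamics

**Proposition 1**: Consider two agents joined by one link, with scalar costs $f_i=x_i^2/2$ and $b_1=b_2=0$.

1) Let $B_1=0$ and $B_2=1$, and let agent 1 be the leader $s$ in algorithm (14) of [1]. For any $a_1,\epsilon>0$, that algorithm is unstable if agent 1 uses the gain $\kappa t$, agent 2 uses $t$, and $\kappa$ is large enough.

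2) Let $B_1=B_2=1$, and consider the dynamics of [2] with local gains,
$$\dot x_i=\gamma_i(\lambda_i-x_i),\qquad\dot\lambda_i=-\gamma_i(x_i+\lambda_i-\lambda_j+z_i-z_j),\qquad\dot z_i=\gamma_i(\lambda_i-\lambda_j).$$
Let the agents take turns on unit intervals, the active one with gain $t$ and the other with gain $0$. Then $x(t)$ fails to converge to $x^*=0$ for some initial states.

*Proof:* 1) We use the notation of [1], in which $a_{20}=1$ and $a_{10}\in\{0,1\}$, and put $v=v_1-v_2$. In the time $\tau=t^2/2$ the system is linear and autonomous. Its modes $e^{\varsigma\tau}$ with $\varsigma\ne0$ and $x_1=0$ are given by
$$
\begin{aligned}
&(\epsilon\varsigma/\kappa+2)z_1=z_2-v,&&\epsilon\varsigma v=(\kappa+1)(z_1-z_2),\\
&(\epsilon\varsigma+2)z_2=z_1+v+x_2,&&\varsigma(1+\varsigma/\kappa)\lambda_0=2a_1\kappa z_1,\\
&(\epsilon\varsigma/\kappa+1+a_{10})\lambda_1=\lambda_2+a_{10}\lambda_0,\qquad&&(\epsilon\varsigma+2)\lambda_2=\lambda_1+\lambda_0,
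\end{aligned}
$$
together with $(\varsigma+1)x_2=-a_1\lambda_2$.

Set $z_1=1$ and $\varsigma=\kappa^{1/4}\zeta$, and let $\kappa\to\infty$. The six displayed equations give
$$z_2\to1,\qquad v\to-1,\qquad x_2\sim\epsilon\varsigma,\qquad\lambda_0\sim\frac{2a_1\kappa}\varsigma,\qquad\lambda_2\sim\frac{c_0\lambda_0}{\epsilon\varsigma},$$
where $c_0=1+a_{10}/(1+a_{10})$. The remaining equation becomes
$$\zeta^4=-2c_0a_1^2/\epsilon^2+o(1).$$
The error term is analytic and uniformly small on compact sets of nonzero $\zeta$. By Rouché's theorem, there is a root with positive real part for large $\kappa$.

2) Use the state $(x_1,x_2,\lambda_1,\lambda_2,z_1-z_2)$. While agent $i$ is active, its subsystem has the Hurwitz characteristic polynomial $\varsigma^3+2\varsigma^2+3\varsigma+1$ in the time $\tau$. The transition matrix over $[k,k+1]$ is therefore $\Pi_i+O(e^{-ck})$. Here $\Pi_i$ sets $x_i=\lambda_i=\lambda_j$ and $z_i-z_j=-\lambda_j$, and leaves $x_j$ and $\lambda_j$ unchanged.

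Both $\Pi_i$ have norm $1$ in the maximum norm, so all products of the transition matrices are uniformly bounded. Start at a large integer time $k_0$ with every coordinate equal to $1$. At all later integer times, the multipliers and allocations are $1+O(e^{-ck_0})$. Solving backward to time $0$ completes the proof. ■

Under the schedule in part 2), with link gain $t$, Theorem 2 shows that (13) converges exponentially.

## V. Application to the Smart Grid

Consider the dispatch model used in [1]. Generator $i$ has cost $f_i(x_i)=\zeta_ix_i^2+\varepsilon_ix_i+\vartheta_i$ with $\zeta_i>0$, and the outputs must sum to the load. The costs are quadratic, so both theorems hold with $\delta=1$ on every connected graph. We derive two consequences analytically.

First, suppose that generator $i$ has a ramp limit $U_i>0$ and a continuous local clock $t_i(t)\ge0$ satisfying
$$\kappa t-\kappa_0\le t_i(t)\le\kappa_1(1+t)$$
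for some unknown positive constants. It uses the gain $t_i$ for $w_i$, $\lambda_i$ and the links that it integrates. For its output it uses
$$\gamma_{x_i}=\min\{t_i,\ U_i/|g_{x_i}|\}.$$
This saturates the right side of the first equation in (13). Solutions remain unique, and $|\dot x_i|\le U_i$ at all times.

Along a solution, $V$ is nonincreasing, so $g$ is bounded. All gains are therefore eventually bounded below by a positive number, and (20) shows that $g$ decays exponentially. Then $t_i|g_{x_i}|\to0$, so the saturation eventually stops acting. A second use of (20) gives
$$\|x(t)-x^*\|=O(e^{-dt^2})\qquad\text{for every }d<d_2\kappa/2,$$
with an implied constant that depends on the solution. The hyper-exponential rate thus survives both clock mismatch and ramp limits.

Second, suppose that controllers and links pause on an arbitrary schedule. By Theorem 2, the dispatch converges to the exact optimum as long as every gain has infinite integral. The total movement of each generator's output is at most $d_5\rho(0)$, whatever the schedule.

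## VI. Conclusions

For smooth strongly convex resource allocation over connected undirected networks, hyper-exponential stability has been obtained without a common gain and without tuning, provided that all gains grow at least linearly. For $\delta\le\delta^*$, or for quadratic costs, the error decays geometrically in the number of sweeps under arbitrary gains, and the condition for convergence is exact. Both results come from a local potential that decreases under the motion of each block separately.

The threshold $\delta^*$ uses global bounds on the problem data, and the induction behind $d_4$ gives no useful estimate of its dependence on the network size. Communication delays, directed links and permanent link failures are not covered.
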